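# Derivative-Free Policy Optimization with Shared Noise: Fundamental Limits for Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what derivative-free policy optimization gains from evaluating several policies on the same noise sequence. Our setting is a linear quadratic system with $m$ states, $k$ inputs and additive driving noise. Near every system whose input matrix has full column rank, $\Theta(m^2k^2/\epsilon)$ two-point queries to policies of bounded cost are necessary and sufficient for finding an $\epsilon$-optimal policy, with dimension-free constants. For scalar systems, the rate $1/\epsilon$ persists with any fixed number of evaluations per noise sequence. For controllable systems with at least two inputs it disappears: polynomially many rollouts, whose number does not depend on $\epsilon$, achieve any accuracy. Along the way, we prove a dimension-free bound on the Fisher information of Gaussian quadratic forms.

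## 1 Introduction

Many reinforcement learning methods are run in simulators, where the same random seed can be used for several policies [NJ00]. Sharing a seed removes much of the noise from a comparison of costs. The linear quadratic regulator (LQR) is a natural problem on which to measure this benefit.

Malik et al. [MPB+18] analyzed random search for LQR when only the total cost of each rollout is observed. They considered two sources of randomness, a *random initialization* and *noisy dynamics*, whose population costs agree up to scaling. With one evaluation per noise realization, they obtained the rate $\widetilde O(\epsilon^{-2})$ in both models. With two evaluations, they obtained $\widetilde O(\epsilon^{-1})$ under random initialization, with an explicit prefactor linear in the number $D=mk$ of policy parameters. They asked for lower bounds, for the correct dependence on dimension, and for quantitative gaps relative to model-based control.

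Their analysis leaves out the fourth combination, shared noise under noisy dynamics. This is also the noise model of the model-based guarantees with which they compare their two-point rate. We therefore ask: *How many cost evaluations does LQR with noisy dynamics require when the noise can be replayed?*

**Related work:** Fazel et al. [FGKM18] proved global convergence of policy gradient for LQR. Under random initialization, Mohammadi et al. [MSJ21] improved the two-point rate to $O(\log(1/\epsilon))$, and Li and Xie [LX26] gave high-probability guarantees without minibatching. Rates of $\widetilde O(1/\epsilon)$ are known without shared noise for methods that observe states [JKL22, MOG24].

For learners that observe states, lower bounds appear in [TR19, SF20, LZT+23]. From the last two papers we borrow the strategy of perturbing an arbitrary system, and from the last the use of the van Trees inequality. Tu and Recht [TR19] proved a minimax rate of order $D/\epsilon$ on a family of systems, and showed that specific model-free algorithms are slower. The separation proved here applies to every algorithm that uses our oracle.

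In zero-order optimization, Shamir [Sha13] proved a $D^2/\epsilon$ lower bound for quadratics with independent evaluation noise. Duchi et al. [DJWW15] characterized multi-point convex optimization, where further evaluations improve only the dimension factor. These lower bounds rely on noise designed for the purpose, whereas in LQR the noise in the costs is dictated by the dynamics.

**Our contributions.** We determine the two-point complexity up to constant factors, and show that the effect of further evaluations depends sharply on the system.

**Main Theorem (informal).** *Under noisy dynamics, two-point policy optimization has complexity $\Theta(D^2/\epsilon)$. For scalar systems, no fixed number of shared evaluations improves the dependence on $\epsilon$. For controllable systems with two or more inputs, $\mathrm{poly}(m)$ rollouts suffice for every $\epsilon$.*

The lower bounds combine Malliavin's integration by parts [Nua06] with an argument modeled on Fisher information bounds under communication constraints [BHÖ20]. The last statement rests on linear identities that hold for every noise sequence and that determine the system.

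## 2 Background and problem set-up

### 2.1 Optimal control background

A system is a tuple $\theta=(A,B,Q,R)$ with $Q,R\succ0$. The state evolves as
$$s_0=0,\qquad s_{t+1}=As_t+Ba_t+z_t,$$
where $Z=(z_t)_{t\ge0}$ is i.i.d. $\mathcal N(0,I_m)$. Given a known discount factor $\gamma\in(0,1)$, the policy $a_t=-Ks_t$ has sample and population costs
$$\mathcal C(K;Z)=\sum_{t\ge0}\gamma^t(s_t^\top Qs_t+a_t^\top Ra_t),\qquad \mathcal C(K)=\mathbb E\,\mathcal C(K;Z).$$

Put $G_K=\sqrt\gamma(A-BK)$ and $M_K=Q+K^\top RK$. We call $K$ *stable* if $G_K$ has spectral radius below one, and then let $P_K$ solve $P_K=M_K+G_K^\top P_KG_K$. The rescaled state $\tilde s_t=\gamma^{t/2}s_t$ obeys $\tilde s_{t+1}=G_K\tilde s_t+\gamma^{(t+1)/2}z_t$. Expanding $\sum_t\tilde s_t^\top M_K\tilde s_t$ gives
$$\mathcal C(K;Z)=\sum_{l\ge0}\langle P_KG_K^l,\Gamma_l\rangle,\tag{1}$$
where
$$\Gamma_0=\sum_t\gamma^{t+1}z_tz_t^\top,\qquad \Gamma_l=2\sum_t\gamma^{t+1+l/2}z_{t+l}z_t^\top\quad(l\ge1).$$
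In particular, $\mathcal C(K)=\frac\gamma{1-\gamma}\operatorname{tr}P_K$.

The optimal policy is $K^*=\gamma H^{-1}B^\top P_*A$, where $P_*=P_{K^*}$ and $H=R+\gamma B^\top P_*B$. Completing the square gives
$$P_K-P_*=\sum_{j\ge0}(G_K^j)^\top(K-K^*)^\top H(K-K^*)G_K^j,$$
and hence
$$\mathcal C(K)-\mathcal C(K^*)\ge\frac{\gamma}{1-\gamma}\,\sigma_{\min}(R)\,\|K-K^*\|_F^2.\tag{2}$$

We use *controllable* in Kalman's sense. Equivalently, no left eigenvector $y$ of $A$ satisfies $y^\top B=0$.

### 2.2 Zero-order oracle with shared noise

A *$q$-point query* specifies policies $K_1,\dots,K_q$. The oracle draws a fresh sequence $Z$ and returns $\mathcal C(K_1;Z),\dots,\mathcal C(K_q;Z)$.

Consider a known class $\Theta$ of systems and a known set $\mathcal K$ of permitted policies. Let $N_q(\epsilon;\Theta,\mathcal K)$ be the least number of queries with which some randomized adaptive algorithm returns $\widehat K$ satisfying $\mathcal C(\widehat K)-\mathcal C(K^*)\le\epsilon$ with probability at least $3/4$, for every system in $\Theta$.

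Our lower bounds are local. Call a reference system $\theta_0$ *$\kappa$-conditioned* if $A,B,Q,R,P_*$ have operator norm at most $\kappa$, and $B,Q,R$ have full column rank with smallest singular value at least $1/\kappa$. Let $K_0$ be its optimal policy, and define
$$\Theta_\rho=\{\theta:\|\theta-\theta_0\|_F\le\rho,\ \|K^*_\theta-K_0\|_F\le\rho\},$$
$$\mathcal K_0=\{K:\ K\text{ is stable and }\|P_K\|_{\rm op}\le2\kappa\text{ under }\theta_0\}.$$

Every stabilizable system with $B$ of full column rank is $\kappa$-conditioned for all large $\kappa$. The set $\mathcal K_0$ contains all policies whose excess cost under $\theta_0$ is at most $\kappa\gamma/(1-\gamma)$. It plays the role of the sublevel set in which the iterates of [MPB+18] remain.

### 2.3 Some properties of the sample cost

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\kappa,\gamma)$. For a sequence of matrices $U=(U_l)_{l\ge0}$, write $\|U\|=\sum_l\|U_l\|_F$, and let $\|U\|_*$ be the sum of their nuclear norms. Set $U(K)=(P_KG_K^l)_{l\ge0}$.

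**Lemma 1 (Dimension-free regularity).** *There is $\rho_1=\rho_1(\kappa,\gamma)>0$ such that $\mathcal K_0$ contains the Frobenius ball of radius $\rho_1$ about $K_0$. Moreover, whenever $\|\theta-\theta_0\|_F\le\rho_1$ and $K,K'\in\mathcal K_0$:*

*(a) $\|G_K^j\|_{\rm op}\le Ce^{-j/C}$, $\ \|U(K)\|\le C\sqrt m$, and $\|U(K')-U(K)\|\le C\|K'-K\|_F$.*

*(b) If $\partial$ is a derivative with respect to $(A,Q)$ in a direction of unit Frobenius norm, then $\|\partial U(K)\|_*\le C\sqrt m$ and $\|\partial(U(K')-U(K))\|_*\le C\|K'-K\|_F$.*

*(c) The second and third derivatives of $\mathcal C$ at $K$ have norm at most $C$, as multilinear forms in the Frobenius norm.*

The proof is in Appendix A.

## 3 Main results

### 3.1 Two-point queries

**Theorem 1.** *There are $c,C,\rho_0>0$, depending only on $(\kappa,\gamma)$, such that for every $\kappa$-conditioned $\theta_0$, every $\rho\le\rho_0$ and every $\epsilon\le c\rho^2$,*
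$$c\,\frac{D^2}{\epsilon}\le N_2(\epsilon;\Theta_\rho,\mathcal K_0)\le C\,\frac{D^2}{\epsilon}.$$

The lower bound allows the two policies in a query to be arbitrarily close, and their costs to be reported exactly. It also applies to one-point queries. The upper bound is attained by the two-point method of [MPB+18], run with a projection and decreasing step-sizes.

### 3.2 Queries with more points

In one dimension, further evaluations change only the constant.

**Theorem 2.** *In the setting of Theorem 1, let $m=k=1$. For each $q\ge2$ there is $c_q>0$, independent of $\epsilon$, such that $N_q(\epsilon;\Theta_\rho,\mathcal K_0)\ge c_q/\epsilon$.*

A rollout depends on infinitely many independent noise variables, so one might expect the same conclusion in every dimension. It fails as soon as there are two inputs.

**Theorem 3.** *Let $k\ge2$, and let $\Theta$ be a compact set of controllable systems with $B$ of full column rank. Let $\mathbb B$ be a closed ball, of any positive radius, of policies that are stable for every system in $\Theta$. For a universal constant $C$ and some $q\le Cm^{11}$,*
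$$N_q(\epsilon;\Theta,\mathbb B)\le Cm^9\qquad\text{for every }\epsilon\in(0,1].$$
*The queries are non-adaptive. There are also $c,\nu>0$, depending on $(\Theta,\mathbb B,\gamma)$, such that the guarantee survives arbitrary errors of size $c\epsilon^\nu$ in the reported costs.*

If $\theta_0$ is controllable, $k\ge2$ and $\rho$ is small, then Theorems 1 and 3 apply to the same class $\Theta_\rho$. Truncation errors decay geometrically, so rollouts of length $O(\log(1/\epsilon))$ suffice in Theorem 3.

### 3.3 Consequences for LQR optimization

| Noise model | Points per query | Systems | Number of queries |
|---|---|---|---|
| Random initialization | $2$ | as in [MSJ21] | $O(\log(1/\epsilon))$ |
| Noisy dynamics | $2$ | $\operatorname{rank}B=k$ | $\Theta(D^2/\epsilon)$ |
| Noisy dynamics | any fixed $q\ge2$ | $m=k=1$ | $\Theta(1/\epsilon)$ |
| Noisy dynamics | $O(m^{11})$ | controllable, $\operatorname{rank}B=k\ge2$ | $O(m^9)$ |

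**Dependence on $\epsilon$:** The two noise models have proportional population costs, but their two-point complexities differ exponentially. Under random initialization, $K^*$ minimizes every sample cost. Under noisy dynamics it does not, and Theorem 1 shows that no two-point method can remove the resulting noise.

**Dependence on dimension:** The lower bound is proved on a family for which $O(D/\epsilon)$ rollouts suffice when states are observed (Remark 1). Hiding the states therefore costs at least a factor of order $D$, even with two-point feedback. In particular, the linear dependence on $D$ discussed in [MPB+18] does not carry over to noisy dynamics.

**Dependence on the number of points:** Suppose that $w$ is a real left eigenvector of $G_K$, and that $w^\top Ba=0$. The extra feedback in $K+taw^\top$ then never affects the coordinate that it reads. Consequently $t\mapsto\mathcal C(K+taw^\top;Z)$ is quadratic for every $Z$, and any four of its values satisfy a noise-free identity. In a controllable system, a nonzero such $a$ exists exactly when $k\ge2$. The proof of Theorem 3 starts from this observation.

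## 4 Proofs of main results

### 4.1 Proof of Theorem 1

The main step is a bound on the information in one query that depends on neither the state dimension nor the number of parameters.

**Lemma 2.** *Let $q\ge2$ and $b\ge1$. Let $U^1,\dots,U^q$ be sequences of $m\times m$ matrices with symmetric zeroth terms, continuously differentiable in a parameter $\vartheta\in\mathbb R^D$. Suppose that, for all unit vectors $h\in\mathbb R^D$ and $\alpha\in\mathbb R^q$,*
$$\|U^i\|\le b,\qquad\|\partial_hU^i\|_*\le b,\qquad\max_{l\le q}\Big\|\sum_i\alpha_iU^i_l\Big\|_F\ge\frac1b.\tag{3}$$
*Then the vector $Y$ with coordinates $Y^i=\sum_l\langle U_l^i,\Gamma_l\rangle$ has a density. Moreover, there is a random vector $S$ with $\mathbb E\|S\|_2^2\le\mathcal I(q,b,\gamma)$ such that*
$$\nabla_\vartheta\mathbb E\psi(Y)=\mathbb E[\psi(Y)S]$$
*for every bounded smooth $\psi$ with bounded gradient.*

**Lemma 3.** *Suppose that $\vartheta\in[-\delta,\delta]^D$, and that the answer to every query satisfies the conclusion of Lemma 2 with the same $\mathcal I$. Any estimator based on $N$ adaptive queries satisfies*
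$$\sup_\vartheta\mathbb E\|\widehat\vartheta-\vartheta\|_2^2\ge\frac{D^2}{N\mathcal I+\pi^2D/\delta^2}.$$

Lemma 2 is proved in Section 4.1.1, and Lemma 3 in Appendix B. We first use them to prove the theorem.

**A hard family.** Let $(A,B,Q,R)$, $P=P_*$ and $H$ belong to $\theta_0$, and set $L=B(\gamma B^\top PB)^{-1}H$. For $\vartheta\in\mathbb R^{k\times m}$, define
$$A_\vartheta=A+L\vartheta,\qquad K_\vartheta=K_0+\vartheta,$$
$$Q_\vartheta=P-K_\vartheta^\top RK_\vartheta-\gamma(A_\vartheta-BK_\vartheta)^\top P(A_\vartheta-BK_\vartheta).$$
The map $\vartheta\mapsto(A_\vartheta,Q_\vartheta)$ equals $(A,Q)$ at zero and is $C$-Lipschitz on the Frobenius unit ball. Thus $Q_\vartheta\succeq I/(2\kappa)$ for $\|\vartheta\|_F\le c\rho$.

By construction $K_\vartheta=\gamma H^{-1}B^\top PA_\vartheta$, so $P$ is the positive definite solution of the Riccati equation for $(A_\vartheta,B,Q_\vartheta,R)$. This system therefore has optimal policy $K_\vartheta$, and it belongs to $\Theta_\rho$.

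**Information in a query.** We may assume that the two queried policies $K,K'$ differ. The answer is then equivalent to the vector $Y$ associated with
$$U^1=\frac{U(K)}{\sqrt m},\qquad U^2=\frac{U(K')-U(K)}{\|K'-K\|_F}.$$
Lemma 1 gives the first two conditions in (3). For the third, let $W=\alpha_1U^1+\alpha_2U^2$, and note that
$$W_1-W_0G_K=-\alpha_2\sqrt\gamma\,P_{K'}B\,\frac{K'-K}{\|K'-K\|_F}.$$
Since $\sigma_{\min}(P_{K'}B)\ge c$, we obtain $|\alpha_2|\le C(\|W_0\|_F+\|W_1\|_F)$. Since $\|P_K\|_F\ge c\sqrt m$, we also have $|\alpha_1|\le C(\|W_0\|_F+|\alpha_2|)$. Hence (3) holds with $b\le C$, and $\mathcal I\le C$.

**Lower bound.** Suppose that an algorithm succeeds with $N$ queries. By (2), it estimates $\vartheta$ within distance $\sqrt{C_1\epsilon}$ with probability at least $3/4$, where $C_1=\kappa(1-\gamma)/\gamma$. Choose $\delta$ so that $D\delta^2=300C_1\epsilon$. As $\epsilon\le c\rho^2$, the cube $[-\delta,\delta]^D$ lies in the permitted range of $\vartheta$.

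Run the algorithm 43 times. Select an estimate within $2\sqrt{C_1\epsilon}$ of a majority of the estimates, or zero if there is none, and project it onto the cube. By Hoeffding's inequality, its error is at most $3\sqrt{C_1\epsilon}$ except with probability $e^{-43/8}<1/200$. Its mean squared error is therefore at most
$$9C_1\epsilon+4D\delta^2/200=D\delta^2/20.$$
Lemma 3 yields $43N\mathcal I\ge(20-\pi^2)D/\delta^2$, which gives $N\ge cD^2/\epsilon$.

**Upper bound.** By (2) and Lemma 1(c), if $\rho_0$ is small, then $\mathcal C$ is $\mu$-strongly convex with $\mu\ge c$ on the ball of radius $2\rho$ about $K_0$. Its gradient there has norm at most $C$. Take $r=\sqrt\epsilon\le\rho$, draw $u$ uniformly from the unit sphere, and form
$$g=\frac D{2r}\big[\mathcal C(K+ru;Z)-\mathcal C(K-ru;Z)\big]u.$$

The mean of $g$ is the average of $\nabla\mathcal C$ over the ball of radius $r$ about $K$ [FKM05]. By symmetry and Lemma 1(c), its bias is at most $Cr^2$. Given $u$, the bracket has mean at most $Cr$ in absolute value. Its variance is at most $C\|U(K+ru)-U(K-ru)\|^2\le Cr^2$. Hence $\mathbb E\|g\|_F^2\le CD^2$.

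Take steps of size $\eta_t=2/(\mu(t+2))$, projecting onto the ball of radius $\rho$ about $K_0$. The errors $e_t=\mathbb E\|K_t-K^*\|_F^2$ satisfy
$$e_{t+1}\le(1-\mu\eta_t)e_t+C\eta_tr^4+C\eta_t^2D^2.$$
Multiplying by $(t+1)(t+2)$ and summing gives $e_N\le C(D^2/N+\epsilon^2)$. Smoothness and Markov's inequality finish the proof. ∎

**Remark 1.** On the hard family, a learner that observes states under $K_0$ can form
$$L^\dagger\big(s_2-(A-BK_0)s_1\big)s_1^\top=\vartheta z_0z_0^\top+L^\dagger z_1z_0^\top.$$
This is an unbiased estimate of $\vartheta$ with mean squared error at most $CD$. Averaging $O(D/\epsilon)$ copies gives an $\epsilon$-optimal policy with probability at least $3/4$.

#### 4.1.1 Proof of Lemma 2

In this proof, constants depend only on $(q,b,\gamma)$. With the convention $U_{-l}=U_l^\top$, we have $Y^i=Z^\top\mathsf X_iZ$, where $\mathsf X_i$ is the symmetric matrix with blocks $\gamma^{1+(t+s)/2}U^i_{t-s}$. Its Frobenius norm is at most $C$. We use the standard fact that a centered Gaussian quadratic form with bounded Frobenius norm has bounded moments of every fixed order.

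Write
$$\nabla_\vartheta Y^i=\sum_{s\le t}\gamma^{(s+t)/2}\phi^i_{st},\qquad\langle h,\phi^i_{st}\rangle=\gamma(2-\mathbf 1_{s=t})\,z_t^\top(\partial_hU^i_{t-s})z_s.\tag{4}$$
For a unit vector $h$, the singular value decomposition expresses $\langle h,\phi^i_{st}\rangle$ as a combination of products of two standard Gaussians, with total weight at most $2b$. Therefore
$$\mathbb P(|\langle h,\phi^i_{st}\rangle|>a)\le2e^{-a/C}.\tag{5}$$

Fix $s\le t$ and put $\zeta=(z_s,z_t)$. Let $x$ collect the variables $z_\tau$ with $\tau\in\mathcal T=\{0,\dots,T\}\setminus\{s,t\}$, where $T$ is a constant chosen below. Define $g_i=\nabla_xY^i$ and the $q\times q$ Gram matrix $\Sigma_{ij}=\langle g_i,g_j\rangle$.

**Step 1: Inverse moments of $\Sigma$.** Fix a unit vector $\alpha$, and put $W=\sum_i\alpha_iU^i$ and $g_\alpha=\sum_i\alpha_ig_i$. By (3), the block matrix $\mathsf W=(W_{\tau-\sigma})_{\tau\in\mathcal T,\,0\le\sigma\le T}$ satisfies
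$$\|\mathsf W\|_{\rm op}\le2b\sqrt q,\qquad\|\mathsf W\|_F^2\ge(T-q-1)/b^2.$$
Let $J=2q+33$, and choose $T$ so large that these bounds imply $\sum_{j>J}\sigma_j(\mathsf W)^2\ge1$.

The linear map $Z\mapsto g_\alpha$ has a submatrix obtained by rescaling the rows and columns of $\mathsf W$ by factors bounded below. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ thus satisfy $\sum_{j>J}\sigma_j^2\ge c$. It follows that each residue class of indices modulo $J$ contributes at least $c/J$ to $\sum_j\sigma_j^2$. Grouping the factors by class,
$$\mathbb P(\|g_\alpha\|_2\le\delta)\le e\,\mathbb Ee^{-\|g_\alpha\|_2^2/\delta^2}=e\prod_j(1+2\sigma_j^2/\delta^2)^{-1/2}\le C\delta^J.$$

For $\delta<1$, we have $\max_\alpha\|g_\alpha\|_2\le1/\delta$ except with probability $C\delta^{33}$. A union bound over a $\delta^2$-net of the sphere gives $\mathbb P(\min_\alpha\|g_\alpha\|_2\le\delta)\le C\delta^{33}$. Hence $\mathbb E\|\Sigma^{-1}\|_{\rm op}^{16}\le C$.

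**Step 2: Integration by parts.** Let $V_i=\sum_j(\Sigma^{-1})_{ij}g_j$ and $\xi^i=\langle x,V_i\rangle-\operatorname{div}_xV_i$. Explicitly,
$$\xi^i=\sum_j(\Sigma^{-1})_{ij}\big(\langle x,g_j\rangle-\operatorname{div}_xg_j\big)-\sum_j\langle\nabla_x(\Sigma^{-1})_{ij},g_j\rangle.$$
Each expression $\langle x,g_j\rangle-\operatorname{div}_xg_j$ is a centered quadratic form with bounded Frobenius norm. The Hessians of the $Y^j$ have bounded operator norm, so the last sum is at most $C\|\Sigma^{-1}\|_{\rm op}^2\max_j\|g_j\|_2^2$ in absolute value. Step 1 now gives $\mathbb E\|\xi\|_2^4\le C$.

Since $\langle\nabla_x\psi(Y),V_i\rangle=(\partial_i\psi)(Y)$, Gaussian integration by parts in $x$ yields
$$\mathbb E[\partial_i\psi(Y)\mid\zeta]=\mathbb E[\psi(Y)\xi^i\mid\zeta].\tag{6}$$
To justify this, replace $\Sigma$ by $\Sigma+\eta I$ and let $\eta\downarrow0$, using the preceding bounds for domination.

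We use the Sobolev inequality in the following form [Nua06, Section 2.1]. If a random vector in $\mathbb R^q$ satisfies $|\mathbb E\partial_i\psi|\le a\|\psi\|_\infty$ for all $i$ and all test functions $\psi$, then it has a density with $L^{q/(q-1)}$ norm at most $Ca$. By (6), $Y$ therefore has a density, and Hölder's inequality gives
$$\mathbb P(Y\in E\mid\zeta)\le C\,\mathbb E[\|\xi\|_2\mid\zeta]\,\operatorname{vol}(E)^{1/q}.\tag{7}$$
The set $E$ may depend on $\zeta$.

**Step 3: Removing the dimension.** Write $\phi=\phi^i_{st}$ and $S^i_{st}=\mathbb E[\phi\,\xi^i\mid Y]$. Let $e(Y)$ be a unit vector in the direction of $S^i_{st}$. Then $\|S^i_{st}\|_2=\mathbb E[\langle e(Y),\phi\rangle\xi^i\mid Y]$, so
$$\mathbb E\|S^i_{st}\|_2^2\le C\big(\mathbb E\langle e(Y),\phi\rangle^4\big)^{1/2}.\tag{8}$$

It remains to show that a direction chosen from $Y$ cannot align with $\phi$. For $a,\varrho>0$, define
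$$E_\zeta=\{y:\|y-\mathbb EY\|_2\le\varrho,\ |\langle e(y),\phi\rangle|>a\}.$$
By (5) and Fubini's theorem, $\mathbb E\operatorname{vol}(E_\zeta)\le C\varrho^qe^{-a/C}$. Apply Chebyshev's inequality to $Y$, and apply Cauchy–Schwarz and Jensen's inequality to (7), using $q\ge2$. This gives
$$\mathbb P(|\langle e(Y),\phi\rangle|>a)\le C\varrho^{-2}+C\varrho\,e^{-a/C}.$$
The choice $\varrho=e^{a/(2C)}$ gives an exponential tail, so (8) is bounded by a constant.

Finally, set $S=\sum_i\sum_{s\le t}\gamma^{(s+t)/2}S^i_{st}$. The triangle inequality bounds its $L^2$ norm. Equations (4) and (6) give $\nabla_\vartheta\mathbb E\psi(Y)=\mathbb E[\psi(Y)S]$. ∎

### 4.2 Proof of Theorem 2

Use the same hard family, and assume without loss of generality that the queried scalars $K_1,\dots,K_q$ are distinct. The answer is equivalent to its Newton divided differences, which correspond to $U^i=U[K_1,\dots,K_i]$. These extend continuously to repeated nodes.

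Since $G_K$ is affine in $K$, Lemma 1 gives $|G_K|\le1-c$ on the closed convex hull of $\mathcal K_0$, which is a compact interval. On this interval, all derivatives of $P_KG_K^l$ in $(K,\vartheta)$ of order at most $q$ decay geometrically in $l$. This gives the first two conditions in (3).

Since $B\ne0$, the functions $P_KG_K^l$ with $l<q$ span the same space as the functions $P_K\prod_{j<i}(K-K_j)$ with $i\le q$. In the latter basis, the matrix of divided differences is triangular with diagonal entries $P_{K_i}>0$, even at repeated nodes. Hence $(U^i_l)_{i\le q,\,l<q}$ is always invertible. Compactness in the nodes and in $\vartheta$ gives the third condition in (3) uniformly. The lower bound argument of Section 4.1 now applies with $D=1$. ∎

### 4.3 Proof of Theorem 3

Let $\mathcal V_\theta$ be the linear span of the entries of $K\mapsto P_KG_K^l$, over all $l\ge0$. Set $n=m^4$, and let $\mathcal J_Kf$ denote the Taylor polynomial of $f$ of order $n$ at $K$. Call two systems *equivalent* if $(A',B')=\pm(A,B)$ and $(Q',R')$ is a positive multiple of $(Q,R)$. Equivalent systems have the same optimal policy.

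**Proposition 1.** *Let $k\ge2$, and let $\theta,\theta'$ be controllable, with input matrices of full column rank. Suppose that $\mathcal J_K\mathcal V_\theta\subseteq\mathcal J_K\mathcal V_{\theta'}$ for all $K$ in a nonempty open set of policies stable for both. Then $\theta$ and $\theta'$ are equivalent.*

We prove the proposition in Section 4.3.1, and first deduce the theorem. By covering $\Theta$ with finitely many small closed balls, we may assume that it is semialgebraic. Constants may now depend on $(\Theta,\mathbb B,\gamma)$.

**Reduction to finitely many noise variables.** Fix $K\in\mathbb B$, and let $\chi$ be the characteristic polynomial of $G_K$. By the Cayley–Hamilton theorem, $\chi(G_{K+\Delta})^{n+1}=O(\|\Delta\|^{n+1})$. When computing $\mathcal J_K$, we may therefore reduce powers of $G$ modulo $x\chi(x)^{n+1}$.

Put $\ell=m(n+1)$. For $l>\ell$, the remainder of $x^l$ has the form $\sum_{i=1}^\ell c_{li}x^i$. The coefficients are continuous in $\theta$. They decay geometrically in $l$, uniformly on $\Theta$, because the roots of $\chi$ lie inside the unit circle.

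Let $f^\theta_1,\dots,f^\theta_{N_0}$ list the upper triangular entries of $P$ and all entries of $PG^i$ for $1\le i\le\ell$, as functions of the policy. Here $N_0=O(m^7)$. Their Taylor polynomials span $\mathcal J_K\mathcal V_\theta$, and (1) gives
$$\mathcal J_K\mathcal C(\cdot\,;Z)=\sum_{i=1}^{N_0}\xi_i\,\mathcal J_Kf_i^\theta.\tag{9}$$
Up to factors of two, the $\xi_i$ are the upper triangular entries of $\Gamma_0$ and the entries of the matrices $\Gamma_i+\sum_{l>\ell}c_{li}\Gamma_l$. These are linearly independent quadratic forms in $Z$. Thus $\xi$ gives probability zero to every proper subspace, and $N_0$ independent copies of $\xi$ form an invertible matrix almost surely.

**Choice of queries.** We use a dimension count in the manner of Sontag [Son02]. Consider a semialgebraic family, indexed by a set of dimension $d$, of subsets of an open ball in $\mathbb R^D$, each with empty interior. Then there are $d+1$ points of the ball that do not all lie in any one member. Indeed, the tuples that do lie in one member form a set of dimension at most $d+(d+1)(D-1)<(d+1)D$.

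Apply this first to the sets $\{K\in\operatorname{int}\mathbb B:\mathcal J_K\mathcal V_\theta\subseteq\mathcal J_K\mathcal V_{\theta'}\}$, indexed by inequivalent pairs in $\Theta$. They have empty interior by Proposition 1. We obtain $O(m^2)$ policies $K_j$ such that inclusion at all of them implies equivalence.

Apply it next to the zero sets of the nonzero polynomials $\mathcal J_{K_j}(f-f')$, where $\theta,\theta'\in\Theta$, $f\in\mathcal V_\theta$ and $f'\in\mathcal V_{\theta'}$. This family has dimension $O(m^7)$. We obtain $O(m^7)$ directions $\Delta_i$ such that none of these polynomials vanishes at all of them.

Let $\Lambda_jf$ list the derivatives of orders $0,\dots,n$ of $f$ at $K_j$ along each $\Delta_i$. Let $\Phi_j(\theta)$ be the matrix with columns $\Lambda_jf^\theta_1,\dots,\Lambda_jf^\theta_{N_0}$. The two choices together ensure that
$$\operatorname{range}\Phi_j(\theta)\subseteq\operatorname{range}\Phi_j(\theta')\ \text{ for all }j\quad\Longrightarrow\quad K^*_\theta=K^*_{\theta'}.\tag{10}$$

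**The algorithm.** Given a small radius $r$ and a bound $b$:

1. For each $j$, repeat $N_0$ times the query consisting of all policies $K_j+sr\Delta_i$ with $s\in\{0,\dots,n\}$.
2. Estimate $\Lambda_j\mathcal C(\cdot\,;Z)$ from each answer by forward differences. Collect the estimates as the columns of a matrix $\widehat Y_j$.
3. Minimize $\max_j\|\widehat Y_j-\Phi_j(\theta')\Xi'_j\|_F$ over $\theta'\in\Theta$ and matrices with $\|\Xi_j'\|_F\le b$.
4. Return the optimal policy of the minimizing system.

This uses $O(m^9)$ queries of $O(m^{11})$ points each.

**Analysis.** By (9), the exact derivatives form the matrices $\Phi_j(\theta)\Xi_j$. Each $\Xi_j$ is invertible almost surely, and its law depends continuously on $\theta$. By compactness, we can choose $b$ so that the following event has probability at least $9/10$ for every $\theta\in\Theta$. All norms $\|\Xi_j\|_F$ and $\|\Xi_j^{-1}\|_F$ are at most $b$, and so are the derivatives of the sampled costs on $\mathbb B$ up to order $n+1$.

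Suppose that each cost is reported with error at most $r^{n+1}$. On this event the forward differences have error at most $Cr$, so the minimizer satisfies
$$F:=\max_j\|\Phi_j(\theta)\Xi_j-\Phi_j(\theta')\Xi_j'\|_F\le Cr.$$

The tuples $(\theta,\theta',\Xi,\Xi')$ obeying our bounds form a compact semialgebraic set. On this set, $F=0$ implies $K^*_\theta=K^*_{\theta'}$ by (10). The Łojasiewicz inequality [BCR98, Corollary 2.6.7] states that if $F,F'$ are continuous semialgebraic functions on such a set and $F'$ vanishes wherever $F$ does, then $|F'|^a\le C|F|$ for some $a\ge1$. Hence
$$\|K^*_{\theta'}-K^*_\theta\|_F\le Cr^{1/a}.$$
Near the optimum, the excess cost is at most $C\|K-K^*\|_F^2$, uniformly on $\Theta$. Taking $r=c\epsilon^{a/2}$ proves the theorem. ∎

#### 4.3.1 Proof of Proposition 1

Absorb $\sqrt\gamma$ into the system matrices, so that $G_K=A-BK$. Primes mark quantities belonging to $\theta'$. We allow complex $K$, and $\top$ never includes conjugation. The matrices $P_K$ and $P'_K$ extend as rational functions of $K$.

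The assumed inclusion is an equality of ranks between two finite matrices that are rational in $K$. It therefore holds on a nonempty Zariski-open set $\Omega\subset\mathbb C^{k\times m}$. Shrink $\Omega$ so that each of $G_K,G'_K$ has simple eigenvalues $\lambda_i$, with $\lambda_i\lambda_j\ne1$ for all $i,j$. This is possible by pole placement.

By controllability, every left eigenvector $w$ of $G_K$ has $B^\top w\ne0$. Conversely, if $w^\top Ba\ne0$, then the policy
$$K[a,w,\lambda]=K+\frac{a\,w^\top(G_K-\lambda I)}{w^\top Ba}\tag{11}$$
has the closed-loop left eigenpair $(w,\lambda)$. It equals $K$ if $K$ already has that eigenpair.

**Step 1: The dynamics agree up to an affine map.** Choose a real policy in $\Omega$ that is stable for both systems, and apply (11) to $\theta'$. For every $w$ in some open subset of $\mathbb C^m$, we get a nearby $K\in\Omega$ such that $w$ is a left eigenvector of $G_K'$. We may assume that $G'_K$ has spectral radius below one and that $\det P_K\ne0$.

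Take any $a$ with $w^\top B'a=0$, and put $K_t=K+taw^\top$. Since $w^\top(G'_K)^jB'a=0$ for every $j$, both $(G'_{K_t})^j$ and $K_t(G'_{K_t})^j$ are affine in $t$. The series for $P'$ then shows that every function in $\mathcal V_{\theta'}$ has degree at most two in $t$. The inclusion holds at $K_t$ for all small $t$, so third derivatives along this line vanish for $\mathcal V_\theta$ as well.

Thus $P_{K_t}$ is polynomial in $t$, and so is $P_{K_t}(xI-G_{K_t})^{-1}$ for large $|x|$. Taking determinants shows that $1+t\omega(x)$ divides the nonzero polynomial $\det P_{K_t}$, where
$$\omega(x)=w^\top(xI-G_K)^{-1}Ba.$$
As $x\to\infty$ we have $\omega(x)\to0$, whereas a fixed polynomial has bounded roots. Hence $\omega\equiv0$, that is,
$$w^\top G_K^jBa=0\quad\text{for all }j\ge0,\text{ whenever }w^\top B'a=0.\tag{12}$$

The case $j=0$ gives the polynomial identities $(B^\top w)_i(B'^\top w)_l=(B^\top w)_l(B'^\top w)_i$. The $k\ge2$ linear forms $(B'^\top w)_i$ are independent. Unique factorization yields $B'=\alpha B$ for a real $\alpha\ne0$.

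Now let $\mathcal N$ be the space of vectors $y$ such that $y^\top G_K^jBa=0$ for all $j\ge0$ and all $a$ with $w^\top Ba=0$. It is invariant under $G_K^\top$, and it contains $w$ by (12). Each $y\in\mathcal N$ has $B^\top y\in\mathbb CB^\top w$. So $\mathcal N=\mathbb Cw\oplus\mathcal N_0$, where $\mathcal N_0=\mathcal N\cap\ker B^\top$.

Suppose that $\mathcal N_0\ne0$. The map induced by $G_K^\top$ on $\mathcal N_0$, projecting along $w$, has an eigenvector $y$. Thus $A^\top y=G_K^\top y=\mu y+\tau w$, and controllability forces $\tau\ne0$. It follows that
$$w\in\bigcup_{\mu\in\mathbb C}(A^\top-\mu I)\ker B^\top,$$
a set of dimension at most $m-k+1<m$.

For almost every $w$ in our open set, therefore, $\mathcal N=\mathbb Cw$. Such a $w$ is a left eigenvector of $G_K$, and hence of $G'_K-\alpha G_K=A'-\alpha A$. This last matrix must be scalar. We conclude that, for some real $\beta$,
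$$G_K'=\alpha G_K+\beta I\quad\text{for all }K.$$

**Step 2: Isolating one eigenvalue.** By (11), a Zariski-generic $w$ is a closed-loop left eigenvector of some policy in $\Omega$. Fix such a $w$ for which $B^\top w$ and $B^\top\bar w$ are independent. Choose $a$ with $w^\top Ba=1$ and $\bar w^\top Ba=0$.

Define the affine spaces $\mathcal S_\lambda=\{K:w^\top G_K=\lambda w^\top\}$. Parametrize them by $K=X-\lambda aw^\top$ with $X\in\mathcal S_0$. The remaining eigenvalues $\lambda_2,\dots,\lambda_m$ are those of $G_K$ on $\ker w^\top$, so they depend only on $X$.

Let $v$ be the right eigenvector for $\lambda$, normalized by $w^\top v=1$. Then $p=P_Kv$ and $p'=P'_Kv$ are rational functions of $(\lambda,X)$. We claim that, for all but finitely many $\lambda$, there is a constant matrix $L_\lambda$ such that
$$p=L_\lambda p'\quad\text{on }\mathcal S_\lambda.\tag{13}$$

Consider the matrix of all $X$-derivatives, of order at most $m$, of the coordinates of $p'$. Fix a point $(\lambda_0,X_0)$ in $\Omega$ where this matrix has maximal rank. Let $\mathcal D_{\lambda_0}$ be any linear combination of these derivatives at $X_0$ that annihilates $p'(\lambda_0,\cdot)$. Since the rank is locally constant, it extends to an analytic family $\mathcal D_\lambda$ that annihilates $p'(\lambda,\cdot)$.

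Near this point, each $f\in\mathcal V_{\theta'}$ has the form
$$f=\langle F(\lambda),p'w^\top\rangle+\sum_{i=2}^m\langle F(\lambda_i(X)),P_K'\Pi_i\rangle.$$
Here $F$ is a matrix polynomial, the pairing is bilinear, and the $\Pi_i$ are spectral projectors of $G_K$. The operator $\mathcal D_\lambda$ annihilates the first term. Its value on the sum depends on $F$ only through the matrices $F^{(j)}(\lambda_i(X_0))$ with $j\le m$ and $i\ge2$. So the functions $\lambda\mapsto\mathcal D_\lambda f$ span a space of dimension at most
$$(m+1)(m-1)m^2=m^4-m^2.$$

The Taylor polynomial of $\mathcal D_\lambda f$ of order $n-m$ at $\lambda_0$ depends only on $\mathcal J_Kf$ at our point. By the assumed inclusion, these Taylor polynomials also span at most $m^4-m^2$ dimensions as $f$ ranges over $\mathcal V_\theta$.

On the other hand, choose a polynomial $\pi_j$ that agrees to order $n$ with $(x-\lambda_0)^j$ at $\lambda_0$, and with zero at each $\lambda_i(X_0)$. The coordinates of $P_K\pi_j(G_K)Ba$ belong to $\mathcal V_\theta$, and they agree to order $n$ with those of $(\lambda-\lambda_0)^jp$. If $\mathcal D_{\lambda_0}p\ne0$, then $j=0,\dots,n-m$ would give $m^4-m+1$ independent Taylor polynomials, which is too many. Hence $\mathcal D_{\lambda_0}p=0$.

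For all but finitely many $\lambda_0$, this conclusion holds at generic $X_0$. It says that each coordinate of $p$ agrees to order $m$ at $X_0$ with a linear combination of the coordinates of $p'$. But in a space of rational functions of dimension at most $m+1$, no nonzero element has zero Taylor polynomial of order $m$ at a generic point. To see this, restrict a basis to a polynomial curve on which it remains independent, and take its Wronskian. This proves (13).

**Step 3: Comparing poles.** Put $\lambda'=\alpha\lambda+\beta$. Applying the two Lyapunov equations to $v$ turns (13) into
$$(I-\lambda G_K^\top)^{-1}M_Kv=L_\lambda(I-\lambda'G_K'^\top)^{-1}M'_Kv.\tag{14}$$
By continuity, this holds on $\mathcal S_\lambda$ wherever $\lambda$ is simple and both inverses exist.

The real policy $K_\lambda=2\operatorname{Re}[aw^\top(A-\lambda I)]$ has left eigenpairs $(w,\lambda)$ and $(\bar w,\bar\lambda)$. Its other eigenvalues $\nu_3,\dots,\nu_m$ do not depend on $\lambda$. Take $|\lambda|=1$. After excluding finitely many values, we may assume that:

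- equation (13) holds, and $\lambda$ is not an eigenvalue of $A$;
- $\lambda$ and $\bar\lambda$ are distinct simple eigenvalues of $G_{K_\lambda}$;
- $\lambda'^2\ne1$, and $\lambda'(\alpha\nu_i+\beta)\ne1$ for all $i$.

For $(\tilde w,\mu)$ near $(\bar w,\bar\lambda)$, the policy $K=K_\lambda[\bar a,\tilde w,\mu]$ is near $K_\lambda$. It lies in $\mathcal S_\lambda$ because $w^\top B\bar a=0$. Let $\tilde v$ be its right eigenvector for $\mu$, with $\tilde w^\top\tilde v=1$. As $\mu\to\bar\lambda=1/\lambda$,
$$(1-\lambda\mu)(I-\lambda G_K^\top)^{-1}M_Kv\longrightarrow(\tilde v^\top M_Kv)\,\tilde w.\tag{15}$$
When $\tilde w=\bar w$, the scalar on the right is $\bar v^\top M_{K_\lambda}v>0$. It is therefore nonzero for all nearby $\tilde w$.

So the left side of (14) is unbounded as $\mu\to1/\lambda$. By our exclusions, the right side can be unbounded only if
$$(\alpha\lambda+\beta)(\alpha/\lambda+\beta)=1.$$
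This holds for infinitely many $\lambda$, so $\beta=0$ and $\alpha=\pm1$.

We now have $\lambda'G'_K=\lambda G_K$. Taking the limit (15) on both sides of (14) shows that every $\tilde w$ near $\bar w$ is an eigenvector of $L_\lambda$. Hence $L_\lambda=c_\lambda I$, and the choice $\tilde w=\bar w$ shows that $c_\lambda>0$.

**Step 4: The cost matrices.** Set $\widetilde Q=Q-c_\lambda Q'$ and $\widetilde R=R-c_\lambda R'$. Equation (14) becomes
$$(\widetilde Q+K^\top\widetilde RK)v=0,\tag{16}$$
for all $K\in\mathcal S_\lambda$ near $K_\lambda$ and any right eigenvector $v$ for $\lambda$.

Let $v_0$ be the normalized eigenvector at $K_\lambda$. For $u$ near $-K_\lambda v_0$, put
$$v=(\lambda I-A)^{-1}Bu,\qquad K=K_\lambda-\frac{(u+K_\lambda v)w^\top}{w^\top v}.$$
Direct substitution gives $Kv=-u$, $G_Kv=\lambda v$ and $K\in\mathcal S_\lambda$. These properties survive adding $\tilde ay^\top$ to $K$, provided that $w^\top B\tilde a=0$ and $y^\top v=0$. Since $m\ge2$, we can take $y$ small and nonzero. Subtracting the two instances of (16) gives $\tilde a^\top\widetilde Ru=0$.

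As $u$ ranges over an open set, $\widetilde R$ vanishes on the hyperplane $\ker(w^\top B)$. Being real, it also vanishes on the different hyperplane $\ker(\bar w^\top B)$. Thus $\widetilde R=0$, and $c_\lambda$ does not depend on $\lambda$. Finally, (16) gives $\widetilde Q(\lambda I-A)^{-1}B=0$ for infinitely many $\lambda$. Controllability yields $\widetilde Q=0$. ∎

## 5 Discussion

We have determined the two-point complexity of LQR with noisy dynamics in both accuracy and dimension. We have also shown that, with two or more inputs, enough shared evaluations determine the system up to sign and scale. Hiding the states thus does not prevent a learner from building a model.

Several questions remain. Our lower bounds assume Gaussian noise and queries of bounded cost, and they do not establish the $\epsilon^{-2}$ one-point lower bound conjectured in [MPB+18]. Theorem 3 concerns query complexity only: we have not given an efficient implementation or optimized the exponents. It would be useful to find the smallest $q$ that breaks the $1/\epsilon$ rate, and to know whether it is independent of the dimension. Finally, single-input systems with $m\ge2$ are covered by Theorem 1, but by neither of the results for larger $q$.

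## Appendix A: Proof of Lemma 1

Let $K\in\mathcal K_0$, and let $P$ be the matrix $P_K$ under $\theta_0$. Under $\theta_0$,
$$\kappa^{-1}(I+K^\top K)\preceq P\preceq2\kappa I,\qquad G_K^\top PG_K\preceq\Big(1-\frac1{2\kappa^2}\Big)P.$$
Thus $\|K\|_{\rm op}\le2\kappa$, and $G_K$ is a contraction in the norm defined by $P$, with a margin depending only on $\kappa$. Half of this margin survives perturbations of $\theta$ and $K$ of size $\rho_1$. This gives $\|G_K^j\|_{\rm op}\le Ce^{-j/C}$, both on $\mathcal K_0$ and on the ball of radius $\rho_1$ about $K_0$.

Now expand
$$U_l(K)=\sum_{j\ge0}(G_K^\top)^jM_KG_K^{j+l}.$$
The bound $\|U(K)\|\le C\sqrt m$ follows at once. Take differences by telescoping, and derivatives by the product rule. Each operation produces at most $2j+l+1$ terms. In each term, one *marked* factor has Frobenius norm at most $C$ times the size of the perturbation.

After at most three operations, the unmarked closed-loop factors form a bounded number of powers. Their operator norms have product at most $Ce^{-(2j+l)/C}$, so all the series converge. One marked factor controls the Frobenius norm, and hence the nuclear norm up to a factor $\sqrt m$. Two marked factors control the nuclear norm directly, since $\|XY\|_*\le\|X\|_F\|Y\|_F$.

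In (b) no factor is marked twice, because $G_{K'}-G_K$ and $M_{K'}-M_K$ do not depend on $(A,Q)$. In (c), only $M_K$ can be marked twice, and it then becomes $\Delta_1^\top R\Delta_2+\Delta_2^\top R\Delta_1$, which obeys the same nuclear norm bound. This proves (a)–(c). Finally, the difference bound under $\theta_0$ gives $\|P_K\|_{\rm op}\le\kappa+C\rho_1\le2\kappa$ on the ball about $K_0$. ∎

## Appendix B: Proof of Lemma 3

We may assume that the estimator takes values in the cube. First add independent $\mathcal N(0,\tau^2I_q)$ noise to each answer, and let $\varphi_\tau$ be the density of this noise. The perturbed answer has the positive density $\mathbb E\varphi_\tau(y-Y)$. This is continuously differentiable in $\vartheta$, with gradient $\mathbb E[\varphi_\tau(y-Y)S]$.

By Cauchy–Schwarz, the Fisher information of one answer has trace at most $\mathcal I$. The scores of successive answers are martingale differences. Hence the information matrix $\mathsf I(\vartheta)$ of the transcript has trace at most $N\mathcal I$.

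Give the coordinates of $\vartheta$ independent priors with density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$. The van Trees inequality [GL95] states that
$$\mathbb E(\widehat\vartheta_j-\vartheta_j)^2\ge\frac1{\mathbb E\,\mathsf I_{jj}(\vartheta)+\pi^2/\delta^2}.$$
Summing over $j$ and using convexity gives the claimed bound for the Bayes risk.

Each unperturbed answer has a density, so its perturbed law converges to it in total variation as $\tau\downarrow0$. Coupling the queries one at a time and using dominated convergence gives the same for the transcript. The loss is bounded, so the risk bound passes to the limit. ∎
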